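# A Short Proof of the Identifiability Criterion for Direct Effects given a Cyclic Summary Causal Graph

Claude

*Autonomous unpublished manuscript*

**Key words:** *causality, time series, direct effects, summary causal graphs, single-door criterion, strongly connected components*

## 1 Introduction

In a linear structural causal model (SCM), the direct effect of one variable on another is a coefficient of a structural equation. If the causal graph is known and acyclic, the single-door criterion (Pearl, 2000) indicates which regression returns this coefficient. With time series, one often knows only the summary causal graph (SCG), which records which series act on which. It forgets the lags and may contain cycles.

Assaad et al. (2023) identified direct effects from SCGs whose only cycles are loops. Ferreira (2023, Theorem 1) gave a necessary and sufficient condition for general SCGs, using seven lemmas, four properties relating walks to paths, and a final analysis of five cases. The shortest proof known to us is that of Ferreira and Assaad (2024). In one direction, it applies three blocking arguments, projects the surviving paths onto the SCG, and distinguishes cases according to the lag and to repetitions in the projection. In the other, it treats the clauses of the condition separately.

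We give a simpler proof, based on the following observation. Let $X$ be a parent of $Y$. A lagged direct effect of $X$ on $Y$ is non-identifiable exactly when **$X$ has a child other than $Y$ in the strongly connected component of $Y$**. For an instantaneous effect there is one more obstruction, namely that $X$ itself lies in this component. With the criterion in this form, one direction follows from examining a single edge of an active path, and the other from a spanning tree and a directed path. The proof invokes no earlier result.

Some ingredients are inherited. The set $\mathcal R$ below is the set $\mathcal D_{\ge t}$ of Ferreira (2023). Both earlier proofs use last-vertex arguments, and both obtain non-identifiability by opposing two compatible graphs. Strongly connected components and their parents are standard tools for cyclic models (Forré and Mooij, 2017). In SCGs, Ferreira and Assaad (2026) use the component and the possible parents of the outcome to study non-parametric direct effects, and Belciug et al. (2025) use components to simplify the criterion for total effects. Our contribution is the local form of the criterion for linear direct effects and the proof that it allows.

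Identifiability is meant here as in both earlier proofs: one adjustment set must be valid in every compatible graph. The definition in those papers can also be read as asking only that the observed distribution determine the effect. We show that the theorem is false under that reading.

Section 2 fixes the setting. Section 3 presents the result, the adjustment sets that come with it, and a discussion of the definition. The whole proof of the theorem is in Section A.2 of the Appendix.

## 2 Problem setup

Basic graphical notions are recalled in Section A.1 of the Appendix.

### 2.1 Graphical criteria

Let $x\ne y$ be vertices of a directed acyclic graph, and let $\mathcal Z$ be a set of vertices containing neither of them.

**Definition 1 (Blocked Path).** A path from $x$ to $y$ is *blocked* by $\mathcal Z$ if it has a non-collider in $\mathcal Z$ or a collider with no descendant in $\mathcal Z$. Otherwise it is *$\mathcal Z$-active*.

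**Definition 2 (Single-door Set, Pearl (2000)).** $\mathcal Z$ is a *single-door set* for $(x,y)$ if it contains no descendant of $y$ and blocks every path from $x$ to $y$ other than $\langle x\to y\rangle$.

### 2.2 Time series and their representations

**Definition 3 (Linear Dynamic SCM).** Given a finite set $\mathcal V$ of observed series and a maximal lag $\gamma_{max}$, a *linear dynamic SCM* consists of the equations

$$V_s:=\sum_{U\in\mathcal V}\ \sum_{\ell=0}^{\gamma_{max}}\alpha_{V_s,U_{s-\ell}}\,U_{s-\ell}+\xi_{V_s}\qquad(V\in\mathcal V,\ s\in\mathbb Z),$$

where the noises are jointly independent and the coefficients do not depend on $s$.

**Definition 4 (Full-Time and Summary Causal Graphs).** The *full-time causal graph* (FTCG) has an edge $U_{s-\ell}\to V_s$ for each non-zero coefficient, and is assumed acyclic. The *SCG* has vertex set $\mathcal V$ and an edge $(U,V)$ whenever the FTCG has an edge $U_{s-\ell}\to V_s$. A model or an FTCG is *compatible* with $\mathcal G_s$ if its SCG is $\mathcal G_s$.

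Throughout, we fix $\gamma_{max}$, the SCG $\mathcal G_s$ of some such model, two series $X\ne Y$, an instant $t$ and a lag $0\le\gamma\le\gamma_{max}$. We write

$$x=X_{t-\gamma},\qquad y=Y_t,\qquad \alpha=\alpha_{Y_t,X_{t-\gamma}}.$$

The symbols $Pa$, $An$ and $De$ denote parents, ancestors and descendants in $\mathcal G_s$.

**Definition 5 (Graphical Identifiability).** A *common single-door set* is a single-door set for $(x,y)$ in every compatible FTCG (the term follows Assaad, 2024). The direct effect $\alpha$ is *identifiable* from $\mathcal G_s$ if such a set exists, or if $X\notin Pa(Y)$, in which case $\alpha=0$.

**Definition 6 (Paths in SCGs).** A step from $U$ to $V$ along a path of $\mathcal G_s$ is *forward* if $(U,V)$ is an edge and $(V,U)$ is not. It is *backward* if $(V,U)$ is an edge and $(U,V)$ is not. A step $U\rightleftarrows V$ is neither. The path is

- *directed* if it has no backward step,
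- *active* if no forward step precedes a backward step,
- *non-direct* unless it consists of a single forward step.

Ferreira (2023, Definition 16) calls a path active when it has no section $\to\cdot\rightleftarrows\cdots\rightleftarrows\cdot\leftarrow$, with zero or more double arrows. To see that this is the same notion, take a forward step and a later backward step as close together as possible.

## 3 Direct effect in a general SCG

### 3.1 Identifiability result

Let $\mathcal S=An(Y)\cap De(Y)$ be the strongly connected component of $Y$, and let $\mathcal S_t=\{V_t\mid V\in\mathcal S\}$. A directed path between two vertices of $\mathcal S$ stays in $\mathcal S$, and so does a cycle through a vertex of $\mathcal S$. Our local condition is

> **(C)** $X$ has a child in $\mathcal S\setminus\{Y\}$, or $x\in\mathcal S_t$.

The child may be $X$ itself, through a loop. The second alternative means that $\gamma=0$ and $X\in\mathcal S$.

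We use two sets of temporal vertices:

$$\mathcal R=\{V_s\mid V\in De(Y),\ s\ge t\},$$

$$\mathcal P=\{V_s\mid V\text{ has a child in }\mathcal S,\ t-\gamma_{max}\le s\le t\}\setminus\mathcal R.$$

No edge of a compatible FTCG leaves $\mathcal R$. If we adjust on nothing in $\mathcal R$, an active path must therefore be directed from its last entry into $\mathcal R$ onwards. This gives the first lemma.

**Lemma 1.** *Suppose that $X\in Pa(Y)$ and that (C) fails. Every set $\mathcal Z$ which contains $\mathcal P\setminus\{x\}$ and is disjoint from $\mathcal R\cup\{x\}$ is a common single-door set.*

Conversely, all of $\mathcal S_t$ may descend from $y$, so no vertex of $\mathcal S_t$ is available for blocking.

**Lemma 2.** *If (C) holds, there is no common single-door set.*

It remains to compare (C) with the original condition of Ferreira (2023):

> **(F)** $\mathcal G_s$ has an active path $\pi=\langle V^1,\dots,V^n\rangle$ from $X$ to $Y$, with $V^2,\dots,V^{n-1}\in De(Y)$, such that one of the following holds:
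>
> (i) $\gamma=0$ and $\pi$ is non-direct;
>
> (ii) $\gamma>0$, $n\ge3$ and $\pi$ is directed;
>
> (iii) $\gamma>0$, $n=2$, $X\in De(Y)$ and some cycle through $X$ avoids $Y$.

**Lemma 3.** *If $X\in Pa(Y)$, then (C) and (F) are equivalent.*

**Theorem 1 (Ferreira, 2023).** *The direct effect $\alpha$ is not identifiable from $\mathcal G_s$ if and only if $X\in Pa(Y)$ and (F) holds.*

All four statements are proved in Section A.2. As an illustration, take $X\rightleftarrows Y$, so that $\mathcal S=\{X,Y\}$. The instantaneous effect is not identifiable, and a lagged effect is identifiable exactly when $X$ has no loop.

### 3.2 Finding adjustment sets

Lemma 1 validates a whole range of sets at once.

**Corollary 1.** *Suppose that $X\in Pa(Y)$ and that $\alpha$ is identifiable. If $\mathcal W\subseteq\mathcal V$ contains every series with a child in $\mathcal S$, then*

$$\{V_s\mid V\in\mathcal W,\ t-\gamma_{max}\le s\le t\}\setminus(\mathcal R\cup\{x\})$$

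*is a finite common single-door set.*

*Proof.* Condition (C) fails by Lemma 2, so Lemma 1 applies. □

The choices $\mathcal W=\mathcal V$ and $\mathcal W=An(Y)$ give the two sets of Ferreira (2023, Corollary 1 and Proposition 1), the second of which needed a separate case analysis there.

### 3.3 Discussion of the notion of identifiability

Nothing in this section is used in the proof of Theorem 1. We ask what the theorem says about distributions.

Call a model *regular* if it is stable and, for each series, the noises are identically distributed, centred and of finite positive variance. We then consider its stationary solution. Each variable is a linear combination, convergent in $L^2$, of the noises of its ancestors. Covariance matrices of finitely many distinct variables are invertible and depend continuously on the coefficients.

First, the theorem remains true if we ask for any set that gives the right regression coefficient, whether or not it is a single-door set.

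**Proposition 1.** *Suppose that $X\in Pa(Y)$. Condition (C) fails if and only if there is a finite set $\mathcal Z$, containing neither $x$ nor $y$, such that in every regular compatible model the coefficient of $x$ in the linear regression of $y$ on $\{x\}\cup\mathcal Z$ is $\alpha$.*

Second, it becomes false if arbitrary functions of the distribution are allowed, as the wording of Definition 8 in Ferreira (2023) might suggest.

**Proposition 2.** *Let $\mathcal G_s$ be the cycle $X\to Y\to U\to X$, with $\gamma=0$ and $\gamma_{max}\ge1$. Then (F) holds, yet any two regular compatible models with the same observed distribution have the same $\alpha$.*

Both propositions are proved in Section A.3. Allowing degenerate noises would not rescue the distributional reading. In the SCG $X\to Y$ condition (F) fails, but $\alpha$ is undetermined when $X$ is identically zero.

## 4 Conclusion

For a parent $X$ of $Y$, identifiability of the direct effect by adjustment depends only on how $X$ and its children meet the strongly connected component of $Y$, and on whether the lag is zero. This gives a short proof of the known criterion, a test that runs in time linear in the size of the SCG, and a single argument for both known adjustment sets. Proposition 2 shows that the distribution can determine an effect which no fixed regression recovers. We leave open the description of all SCGs for which this happens.

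## A Appendix

### A.1 Graphical notions

If $(U,V)$ is an edge, then $U$ is a *parent* of $V$ and $V$ is a *child* of $U$. *Ancestors* and *descendants* are given by the reflexive and transitive closures of these relations. A *path* is a sequence of distinct vertices in which consecutive vertices are adjacent. In an FTCG, an inner vertex of a path is a *collider* if both of its edges on the path point to it. A *cycle* is a closed sequence of one or more edges, each followed in its own direction, with no repeated vertex other than the endpoint. In particular, a loop is a cycle.

### A.2 Proofs

*Proof of Lemma 1.* Fix a compatible FTCG. The set $\mathcal R$ contains $y$, is closed under taking children, and is disjoint from $\mathcal Z$. Hence $\mathcal Z$ contains no descendant of $y$, and a $\mathcal Z$-active path has no collider in $\mathcal R$. Moreover $x\notin\mathcal R$, since otherwise $\gamma=0$ and $X\in De(Y)\cap Pa(Y)\subseteq\mathcal S$, which gives (C).

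Take a $\mathcal Z$-active path from $x$ to $y$. Let $v$ be its last vertex outside $\mathcal R$, and let $w$ be the next vertex. No edge leaves $\mathcal R$ and no collider of the path lies in $\mathcal R$, so the path ends with

$$v\to w\to\cdots\to y,$$

where possibly $w=y$. Thus $w$ is an ancestor of $y$ lying in $\mathcal R$. It follows that $w\in\mathcal S_t$, and so $v\in\mathcal P$.

If $v\ne x$, then $v$ is a non-collider in $\mathcal Z$, which is impossible on an active path. So $v=x$. Since (C) fails, the only child of $X$ in $\mathcal S$ is $Y$, so $w=y$. The path is therefore $\langle x\to y\rangle$. □

*Proof of Lemma 2.* By (C) we have $\mathcal S\ne\{Y\}$. So $\mathcal G_s$ has a cycle, which forces $\gamma_{max}\ge1$. For an acyclic set $H$ of edges of $\mathcal G_s$, let $\mathcal G_f(H)$ contain the edges of $H$ at lag $0$ and all the edges of $\mathcal G_s$ at each lag $1,\dots,\gamma_{max}$. A cycle of this graph would lie within one instant, and hence in a copy of $H$. So $\mathcal G_f(H)$ is a compatible FTCG.

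Suppose that $\mathcal Z$ is a common single-door set. Let $T$ be a spanning tree of $\mathcal S$ directed away from $Y$. In $\mathcal G_f(T)$ every vertex of $\mathcal S_t$ descends from $y$, so

$$\mathcal Z\cap\mathcal S_t=\emptyset.$$

If $x\in\mathcal S_t$, the tree gives a path $x\leftarrow\cdots\leftarrow y$ inside $\mathcal S_t$.

Otherwise $X$ has a child $W\in\mathcal S\setminus\{Y\}$. Let $H$ be a directed path from $W$ to $Y$, preceded by the edge $(X,W)$ if $\gamma=0$. In that case $X\notin\mathcal S$, so $H$ is still acyclic. Then $\mathcal G_f(H)$ has a path $x\to W_t\to\cdots\to y$ whose inner vertices lie in $\mathcal S_t$.

Either path differs from $\langle x\to y\rangle$, has no collider and avoids $\mathcal Z$. So it is not blocked, a contradiction. □

*Proof of Lemma 3.* As $X\in Pa(Y)$, we have $X\in\mathcal S$ if and only if $X\in De(Y)$.

First suppose that $x\in\mathcal S_t$, so that (C) holds and $\gamma=0$. A directed path from $Y$ to $X$, read in reverse, lies in $De(Y)$ and has no forward step. It is thus active and non-direct, so (F) holds by (i).

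Now suppose that $x\notin\mathcal S_t$. We must show that (F) holds exactly when $X$ has a child $W\in\mathcal S\setminus\{Y\}$.

Given $W$, follow the edge $(X,W)$ and then a directed path from $W$ to $Y$. If this walk does not return to $X$, it is a directed path with $n\ge3$ and inner vertices in $\mathcal S$, which gives (i) or (ii). If it does return, its initial part is a cycle through $X$ that avoids $Y$. Then $X\in\mathcal S$, so $\gamma>0$, and $\pi=\langle X,Y\rangle$ gives (iii).

Conversely, under (iii) take for $W$ the successor of $X$ on the cycle, and under (ii) take $W=V^2$. Under (i) we have $X\notin De(Y)$ and $V^2\in De(Y)$, so the first step of $\pi$ is forward. As $\pi$ is active and non-direct, it is then directed with $n\ge3$, and again we take $W=V^2$. □

*Proof of Theorem 1.* If $X\notin Pa(Y)$, then $\alpha=0$ is identifiable. Otherwise, Lemma 1 with $\mathcal Z=\mathcal P\setminus\{x\}$ and Lemma 2 show that non-identifiability is equivalent to (C), and hence to (F) by Lemma 3. □

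### A.3 Proofs for the discussion

*Proof of Proposition 1.* Suppose that (C) fails. Then $x\in\mathcal P$, every parent of a vertex of $\mathcal S_t$ lies in $\mathcal S_t\cup\mathcal P$, and $x$ appears in no equation of $\mathcal S_t$ except that of $y$. In the equation of $y$, repeatedly replace the variables of $\mathcal S_t$ by their own equations. By acyclicity, this terminates and never brings back $y$. Hence

$$y=\alpha x+\sum_{z\in\mathcal P\setminus\{x\}}c_z\,z+\sum_{w\in\mathcal S_t}d_w\,\xi_w$$

for some constants $c_z$ and $d_w$. No vertex of $\mathcal P$ descends from $\mathcal S_t$, so the last sum is independent of $\mathcal P$. Thus $\mathcal Z=\mathcal P\setminus\{x\}$ works.

Suppose now that (C) holds, so that $\gamma_{max}\ge1$. Fix $\mathcal Z$ and let $r$ be the regression coefficient. If $\{x\}\cup\mathcal Z$ meets $\mathcal S_t$, let $q$ be the copy at time $t$ of a shortest directed path from $Y$ to a series $U\in\mathcal S$ with $U_t\in\{x\}\cup\mathcal Z$. Define a directed path $p$ as follows.

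- (a) If $q$ ends at $x$, let $p=q$.
- (b) If $q$ ends in $\mathcal Z$, let $p$ be the edge $x\to y$ followed by $q$.
- (c) If $\{x\}\cup\mathcal Z$ misses $\mathcal S_t$, let $p$ be the path $x\to W_t\to\cdots\to y$ from the proof of Lemma 2.

Give coefficient $1/2$ to the edges of $p$ and their time shifts, set all other coefficients to $0$, and take standard Gaussian noises. The graph is acyclic and each vertex has at most one parent, so the model is regular. It suffices to show that $r\ne\alpha$ in this model. Indeed, adding a small $\varepsilon>0$ to the lag-$\gamma_{max}$ coefficient of every edge of $\mathcal G_s$ makes the model compatible, while preserving regularity and $r\neq\alpha$.

In case (a), $\mathcal Z$ is independent of $(x,y)$ and $\mathrm{Cov}(x,y)>0$, so $r>0=\alpha$.

In case (b), put $u=y$. In case (c), put $u=X_t$ if $X_t$ is an inner vertex of $p$, and $u=y$ otherwise. Let $Z'$ be the vector of descendants of $u$ in $\mathcal Z$. Substituting along edges gives

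$$u=\kappa x+\eta,\qquad y=\kappa'u+\eta',\qquad Z'=ku+\zeta,$$

where $\kappa$, $\kappa'$ and the entries of $k$ are positive, and $\eta,\eta',\zeta$ collect the noises met on the way.

In case (c), the vertices of $p$ after $x$ lie outside $\mathcal Z$, and among them only $X_t$ can have a child off $p$. In case (b), $\eta=\xi_y$ and $\eta'=0$. So in both cases $\eta'$ is independent of $\{x\}\cup\mathcal Z$, while $\eta$, $\zeta$ and the vector of regressors outside $Z'$ are mutually independent. Since $u\notin\mathcal Z$, the matrix $N=\mathrm{Cov}(\zeta)$ is positive definite. Gaussian conditioning gives

$$r=\frac{\kappa\kappa'}{1+\mathrm{Var}(\eta)\,k^{\top}N^{-1}k},$$

where the quadratic form is $0$ if $Z'$ is empty. In case (b), $Z'$ is not empty, so $r<\kappa\kappa'=1/2=\alpha$. In case (c), $r>0=\alpha$. □

*Proof of Proposition 2.* The path $X\leftarrow U\leftarrow Y$ satisfies (i). Let $\tilde X,\tilde Y,\tilde U$ be the residuals of $X_t,Y_t,U_t$ after regression on all the variables at times $t-\gamma_{max},\dots,t-1$. Their covariance matrix $\Sigma$ is determined by the observed distribution. They satisfy

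$$\tilde Y=\alpha\tilde X+\xi_{Y_t},\qquad\tilde U=\beta\tilde Y+\xi_{U_t},\qquad\tilde X=\delta\tilde U+\xi_{X_t},$$

where $\beta$ and $\delta$ are the other two instantaneous coefficients. Acyclicity of the FTCG gives $\alpha\beta\delta=0$.

Let $A$ be the coefficient matrix of this system and $\Omega$ the diagonal covariance matrix of its noises. Then $\Sigma^{-1}=(I-A)^{\top}\Omega^{-1}(I-A)$, so

$$(\Sigma^{-1})_{XY}=-\alpha/\mathrm{Var}(\xi_{Y_t}).$$

If this entry is zero, then $\alpha=0$. Otherwise $\beta\delta=0$, so $\tilde X=\delta\xi_{U_t}+\xi_{X_t}$ is independent of $\xi_{Y_t}$, and $\alpha=\Sigma_{XY}/\Sigma_{XX}$. In both cases $\Sigma$ determines $\alpha$. □
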